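\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\mainmatter
\title{Globally Optimal Free Flight Trajectories in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Free Flight in Smoothed Polynomial Time}
\institute{}
\maketitle

\begin{abstract}
We show that globally optimal free flight trajectories can be computed in smoothed polynomial time, in every fixed dimension. An arbitrary stationary wind field with bounded second derivatives is perturbed by small random errors. A multilevel eikonal solver then finds a trajectory within $\varepsilon$ of the minimal flight time, and a trust region that contains every global minimizer. Its output is always correct. The expected number of short-range subproblems that it solves is polynomial in the flight distance and the inverse noise level, and linear in $\log(1/\varepsilon)$. Nothing is assumed about cut loci or conjugate points. Without the perturbation, exponentially many subproblems are needed, even in the plane and for open sets of origins and destinations.
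\end{abstract}

\section{Introduction}

The fuel that an aircraft burns in cruise grows with the time it spends in the air, and this time depends on the winds along its route. In free flight airspace the route may be any curve. Finding the fastest one is Zermelo's navigation problem~\cite{Zermelo}. The problem is not convex: every weather system can be passed on either side, so a long flight may have a great number of locally optimal routes.

This paper is about the cost of finding the global optimum. Optimal control methods refine a given route to many digits at little cost, but they converge only locally. Solvers for the Hamilton-Jacobi-Bellman (HJB) equation~\cite{Tsitsiklis,SethianVladimirsky,BornemannRasch} are global, but their cost is a power of $1/\varepsilon$, where $\varepsilon$ is the tolerance. One would like a method with the advantages of both, whose cost is polynomial in the flight distance $D$ and in $\log(1/\varepsilon)$.

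Existing guarantees of this kind depend on how well the instance is conditioned. Bornd\"orfer, Danecker, and Weiser~\cite{DisCOptER,Newton} combine a graph search with Newton's method, and bound the radius of convergence in terms of an assumed coercivity constant. The multilevel fast marching method of Akian, Gaubert, and Liu~\cite{AGL} refines the mesh only around nearly optimal paths. Its cost is a power of $1/\varepsilon$ that depends on an assumed bound for the set of such paths. Bornd\"orfer, Jocas, and Weiser~\cite{BJW}, whose paper is our starting point, observe that an eikonal solver may select the wrong route if the destination is near the cut locus. They exclude a trust region of destinations, whose size involves a bound on the Hessian of the value function that is not quantified. For piecewise constant media, a logarithmic dependence on $\varepsilon$ is known in the isotropic planar case~\cite{MitchellPapadimitriou}. The algorithms for piecewise constant flows in~\cite{ReifSun,Cheng} are polynomial in $1/\varepsilon$, and the three-dimensional version of that problem is PSPACE-hard~\cite{ReifSun}.

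We will see that bad conditioning cannot be avoided by moving the destination. It can be avoided by taking into account that a wind forecast is never exact. In the spirit of the smoothed analysis of Spielman and Teng~\cite{SpielmanTeng}, an adversary chooses the wind, the origin, and the destination, and independent errors with densities at most $\phi$ are then added to the wind on a lattice. Our main result, Thm.~\ref{thm:main}, is that in dimension $n$ a multilevel eikonal solver reaches the tolerance $\varepsilon$ after an expected number of
\begin{equation*}
O\big(\phi^{2n-2}\,D^{2n-1}\log(D/\varepsilon)\big)
\end{equation*}
short-range subproblems, each of which has a unique, well-conditioned solution. For horizontal flight this is $O(\phi^2D^3\log(D/\varepsilon))$. For analytic winds the expected bit complexity is polynomial as well. The solver also encloses the optimal trajectory itself in a thin tube, and the probability that this fails enters the cost only through its logarithm. As far as we know, these are the first bounds for the global problem in smooth wind fields that are polynomial in both $D$ and $\log(1/\varepsilon)$.

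Several ingredients come from earlier work. Pruning by forward and backward value functions is used in~\cite{AGL}, and coarse-to-fine dynamic programming in~\cite{Raphael}. Beier and V\"ocking~\cite{BeierVoecking} showed that noise turns pseudopolynomial algorithms for binary optimization problems into polynomial ones. Their argument uses the gap between the best and the second best solution, and a continuum of trajectories has no such gap. Generic uniqueness of minimizers goes back to Ma\~n\'e~\cite{Mane}. Closest to our Thm.~\ref{thm:growth} is the work of Khanin and Zhang~\cite{KhaninZhang}, who obtain nondegenerate minimizers for randomly kicked Lagrangians from convex analysis and an embedding condition on the forcing. Our count of nearly optimal trajectories uses Minty's parametrization of monotone sets~\cite{Minty}, which serves a related purpose in entropic optimal transport~\cite{CPT}.

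Sec.~\ref{sec:approach} introduces the model and shows that a nearly optimal trajectory is determined by the sensitivities of its flight time to the noise. From this we derive a quadratic growth estimate for the flight time. We then describe the discretization and prove that the expected number of arcs that survive pruning is bounded independently of the mesh size. Sec.~\ref{sec:results} contains the complexity bound and an exponential lower bound for unperturbed winds. One technical lemma is proved in the appendix.

\section{A Multilevel Eikonal Approach}\label{sec:approach}

We consider flights in $\R^n$, $n\ge2$, from an origin $x_0$ to a destination $x_d$ at distance $D=\|x_d-x_0\|$. The airspeed is normalized to $1$, and the stationary wind satisfies $\|w\|<1$. A trajectory solves
\begin{equation}\label{eq:motion}
\gamma_t=w(\gamma)+e,\qquad \gamma(0)=x_0,\quad \gamma(T)=x_d,
\end{equation}
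with a measurable heading $e(t)\in S^{n-1}$. We call $(\gamma(t),e(t))$ its \emph{state} at time $t$. The Free Flight Trajectory Optimization Problem (FFTOP) asks for the minimal flight time $T^\star$. A trajectory is \emph{$\eta$-optimal} if $T\le T^\star+\eta$. The minimal flight time from $a$ to $b$ is denoted by $\tau(a,b)$.

For $v\ne0$ let $N(w,v)$ be the unique $t>0$ with $\|v-tw\|=t$. Every Lipschitz curve $\gamma$ can be flown, and this takes the time $T(\gamma)=\int N(w(\gamma),\gamma_t)\,dt$. Implicit differentiation gives
\begin{equation}\label{eq:N}
N_v=p,\qquad N_w=-Np,\qquad\text{where}\quad p=\frac{e}{1+w^Te},\quad e=\frac vN-w .
\end{equation}

Fix $0<\overline c_0<1$. Throughout, $c$, $C$, and all named constants are positive and depend only on $n$ and $\overline c_0$. Three of them are fixed in the course of the proofs: $D_0$ is large, $\lambda\le1/2$ is small, and $\eta_0\le\lambda^2$. A constant that multiplies $\lambda$ in an estimate does not depend on $\lambda$. We assume $D\ge D_0$.

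\begin{definition}[Smoothed Wind Field]\label{def:model}
Let $w_0\in C^2(\R^n,\R^n)$ satisfy $\|w_0\|\le\overline c_0$, with first and second derivatives bounded by $\lambda$. Let $Z$ be the set of points of $\Z^n$ in the ball $\mathcal B$ of radius $5D/(1-\overline c_0)$ around $x_0$. The smoothed wind field is
\begin{equation}\label{eq:wind}
w(x)=w_0(x)+\sum_{z\in Z}\omega_z\exp(-\|x-z\|^2).
\end{equation}
The components of the vectors $\omega_z\in\R^n$ are independent random variables in $[-\lambda,\lambda]$ with densities bounded by $\phi$.
\end{definition}

Any field with bounded first and second derivatives satisfies the conditions on $\lambda$ and $D$ if the unit of length is chosen small enough. They say that the lattice resolves the wind. Uniform noise on $[-\sigma,\sigma]$ corresponds to $\phi=1/(2\sigma)$, and always $\phi\ge1$.

Deterministic statements below hold for all $\omega$ in the larger cube $\Omega$ of coefficients in $[-2\lambda,2\lambda]$. With $\mu=(1-\overline c_0)/2$ and small $\lambda$, we have on $\Omega$
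\begin{equation}\label{eq:bounds}
\|w\|\le1-\mu,\quad \|w_x\|,\|w_{xx}\|\le C\lambda,\quad \frac{\|b-a\|}2\le\tau(a,b)\le\frac{\|b-a\|}\mu .
\end{equation}
In particular, all $1$-optimal trajectories stay in $\mathcal B$, at distance at least $D/2$ from its boundary.

\subsection{Regularity of Nearly Optimal Trajectories}

Optimal trajectories exist. By the maximum principle they are \emph{extremals}, that is, solutions of Zermelo's equations
\begin{equation}\label{eq:zermelo}
y_t=w(y)+e,\qquad e_t=-(I-ee^T)\,w_x(y)^Te .
\end{equation}
Extremals have curvature at most $C\lambda$, so over a bounded distance FFTOP is easy. Put $\Lambda=100n$ and $K=10\Lambda/\mu$.

\begin{lemma}[Legs]\label{lem:legs}
If $1/K\le\|b-a\|\le K$, then exactly one extremal of duration at most $K/\mu$ leads from $a$ to $b$. It is the unique optimal trajectory, and we call it the \emph{leg} from $a$ to $b$. Its initial heading is $C^1$ and $\tau$ is $C^2$ in $(a,b)$, with derivatives bounded by $C$. The gradients $-\tau_a$ and $\tau_b$ are the values of $p$ at its two ends.
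\end{lemma}
\begin{proof}
Let $F_a(t,e)$ be the position at time $t$ of the extremal with initial state $(a,e)$. On $[1/(4K),2K/\mu]\times S^{n-1}$, the map $F_a$ differs by at most $C\lambda$ in $C^1$ from
\begin{equation}\label{eq:model}
(t,e)\mapsto a+t(w(a)+e).
\end{equation}
This is a diffeomorphism from $(0,\infty)\times S^{n-1}$ onto $\R^n\setminus\{a\}$. For small $\lambda$, $F_a$ is therefore injective on that set, and its derivative has a bounded inverse. By~\eqref{eq:bounds}, every optimal trajectory from $a$ to $b$ is an extremal with duration in $[1/(2K),K/\mu]$. This gives existence and uniqueness. By the implicit function theorem, $(t,e)$ is $C^1$ in $(a,b)$. The gradients of $\tau$ follow from the first variation formula and~\eqref{eq:N}, so they are $C^1$ too.\qed
\end{proof}

A \emph{local solve} is the computation of $\tau(a,b)$, for such a pair, to a prescribed accuracy. It is the same kind of subroutine as the boundary oracle near the origin in~\cite{BJW}.

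A \emph{polygon} is a trajectory that consists of legs between \emph{waypoints} $x_0=a_0,a_1,\dots,a_k=x_d$ with $\Lambda\le\|a_{j+1}-a_j\|\le4\Lambda$. At a waypoint its state is that of the outgoing leg. We write $d_H$ for the Hausdorff distance between curves.

\begin{lemma}\label{lem:near}
Let $0<\eta\le\eta_0$, and let $\gamma$ be $\eta$-optimal.
\begin{enumerate}
\item[(i)] For $s\le t$ we have $t-s-\eta\le\tau(\gamma(s),\gamma(t))\le t-s$. Consequently $\|\gamma(t)-\gamma(s)\|\ge\mu(t-s-1)$.
\item[(ii)] If $\gamma$ is a polygon, its heading jumps by at most $C\sqrt\eta$ at each waypoint.
\item[(iii)] There is an $\eta$-optimal polygon $\gamma'$ with $d_H(\gamma,\gamma')\le C\sqrt\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A shortcut cannot save more than $\eta$. The second claim follows from~\eqref{eq:bounds}.

(ii) The function $a\mapsto\tau(a_{j-1},a)+\tau(a,a_{j+1})$ has a bounded Hessian on the unit ball around $a_j$. By (i), its value at $a_j$ exceeds its infimum by at most $\eta$. Its gradient at $a_j$ is therefore at most $C\sqrt\eta$. Up to sign this gradient is the jump of $p$, and $e=p/\|p\|$ with $\|p\|\ge1/2$.

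(iii) Let $a_{j+1}$ be the first point of $\gamma$ after $a_j$ at distance $\Lambda$ from it. Once $\|x_d-a_j\|\le4\Lambda$, take $x_d$ as the last waypoint. The resulting polygon is $\eta$-optimal.

Consider one of its legs, from $a$ to $b$, and extend it backwards as an extremal by the time $2$, to a point $a'$. The extension is optimal by Lem.~\ref{lem:legs}. Hence $U=\tau(a',\cdot)$ satisfies $U(a)=2$ and $U(b)=2+\tau(a,b)$. On the piece of $\gamma$ between $a$ and $b$, (i) gives $1\le U\le3+4\Lambda/\mu$. The piece thus lies in the annulus around $a'$ where Lem.~\ref{lem:legs} applies. There $U_x=\hat e/(1+w^T\hat e)$ with a Lipschitz field of unit vectors $\hat e$, and
\begin{equation*}
1-U_x^T\gamma_t=\frac{1-\hat e^Te}{1+w^T\hat e}\ge\frac14\|e-\hat e\|^2 .
\end{equation*}
Integration over the piece yields $\int\|e-\hat e(\gamma)\|^2dt\le4\eta$. The leg solves $y_t=w(y)+\hat e(y)$, and the two durations differ by at most $\eta$. Gr\"onwall's lemma gives the claim.\qed
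\end{proof}

Between waypoints, the state of a polygon solves~\eqref{eq:zermelo}, and waypoints are at least one time unit apart. Suppose that two $\eta$-optimal polygons, after shifting their time axes, have states $X(0)$ and $X'(0)$ at distance $\delta$. Then Lem.~\ref{lem:near}(ii) and Gr\"onwall's lemma imply
\begin{equation}\label{eq:gronwall}
\|X(t)-X'(t)\|\le C\exp(C|t|)\,(\delta+\sqrt\eta)
\end{equation}
wherever both are defined. By Lem.~\ref{lem:near}(i), their shifted departure times differ by at most $C(\delta+\eta)$, and so do their arrival times. Estimate~\eqref{eq:gronwall} also holds if one of the two curves is an arbitrary extremal.

Applying~\eqref{eq:gronwall} to the whole flight would cost a factor $\exp(CD)$. We avoid this by locating each part of a trajectory separately. By~\eqref{eq:N}, the \emph{sensitivity} of the flight time of a fixed curve $\gamma$ to the coefficient $\omega_z$ is
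\begin{equation}\label{eq:sens}
g_z(\gamma):=\frac{\partial T(\gamma)}{\partial\omega_z}=-\int_0^Tp(t)\exp(-\|\gamma(t)-z\|^2)\,dt\ \in\R^n .
\end{equation}
Let $\gamma$ be $\eta$-optimal for $\omega$. Lem.~\ref{lem:near}(i) gives $\int\exp(-\|\gamma-z\|^2/2)\,dt\le C$, and hence
\begin{equation}\label{eq:decay}
\|g_z(\gamma)\|\le C\exp(-\dist(z,\gamma)^2/2).
\end{equation}
For the same reason, all second partial derivatives of the flight time of this curve with respect to the coefficients are bounded by $C$ on $\Omega$. The curve can also be flown in the wind given by $\omega'\in\Omega$. So there is a constant $L\ge1$ such that
\begin{equation}\label{eq:super}
T^\star(\omega')\le T^\star(\omega)+\eta+g(\gamma)^T(\omega'-\omega)+L\|\omega'-\omega\|^2
\end{equation}
whenever $\omega'$ and $\omega$ differ in at most $2n$ components. Here $g=(g_z)_{z\in Z}$.

For a lattice point $z$, let $z^0=z$, and let $z^j$ be $z$ plus the $j$-th unit vector. We collect $g_{z^0},\dots,g_{z^n}$ in a vector $g^z\in\R^{n(n+1)}$, and we put $m=2n-2$. The next lemma is proved in the appendix.

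\begin{lemma}[Sensitivities Determine the Trajectory]\label{lem:sens}
There are constants $\beta$, $R_0\ge\sqrt n$, and $R_1$ such that the following holds for all small $\lambda$ and $\eta_0$. Let $0<\eta\le\eta_0$. Let $z\in Z$ be an \emph{inner} point, meaning that its distance from $x_0$ and from $x_d$ is at least $R_1$. Let $\mathcal P$ be the set of $\eta$-optimal polygons with $\dist(z,\gamma)\le R_0$.
\begin{enumerate}
\item[(i)] If $\gamma\in\mathcal P$ and $\dist(z,\gamma)\le\sqrt n$, then $\|g_z(\gamma)\|\ge2\beta$. Every $\eta$-optimal polygon with $\|g_z(\gamma)\|\ge\beta$ belongs to $\mathcal P$.
\item[(ii)] One can select a state $X_z(\gamma)$ of each $\gamma\in\mathcal P$, with position within $R_0+1$ of $z$, such that for all $\gamma,\gamma'\in\mathcal P$
\begin{equation}\label{eq:determine}
\|X_z(\gamma)-X_z(\gamma')\|\le C\big(\|g^z(\gamma)-g^z(\gamma')\|+\sqrt\eta\big).
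\end{equation}
\item[(iii)] The set $\mathcal P$ splits into at most $C$ classes. Within each class, \eqref{eq:determine} holds with $g^z$ replaced by a subvector $g^z_J$ of $m$ components, where $J$ depends on the class.
\end{enumerate}
\end{lemma}

Put $t_1=1+(R_1+\sqrt n)/\mu$, and take $D_0\ge\max\{4t_1,5\Lambda\}$. Every flight then lasts at least $2t_1$. By Lem.~\ref{lem:near}(i), the lattice point nearest to $\gamma(t)$ is inner if $t_1\le t\le T-t_1$. We record the consequence:
\begin{enumerate}
\item[(A)] Within time $t_1$ of any of its points, an $\eta$-optimal polygon passes an inner lattice point at distance at most $\sqrt n$.
\end{enumerate}

Our first theorem bounds the condition number of the global problem.

\begin{theorem}[Quadratic Growth]\label{thm:growth}
Let $0<\delta<1$. With probability at least $1-\delta$, FFTOP has a unique optimal trajectory $\gamma^\star$, and every trajectory $\gamma$ satisfies
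\begin{equation}\label{eq:growth}
T(\gamma)-T^\star\ \ge\ \frac{c\,\delta}{\phi D^n}\,\min\{1,d_H(\gamma,\gamma^\star)\}^2 .
\end{equation}
\end{theorem}
\begin{proof}
Regard $T^\star$ as a function $f$ of one component $\xi\in[-2\lambda,2\lambda]$ of $\omega$, with the others fixed. Apply~\eqref{eq:super} to optimal trajectories. It shows that $f-L\xi^2$ has at each point a supporting line from above, with slope bounded by $C$. Thus $\nu=-(f-L\xi^2)''$ is a nonnegative measure of mass at most $C$. For $|\xi|\le\lambda$,
\begin{equation*}
M(\xi):=\sup_{0<t\le\lambda}\frac{2f(\xi)-f(\xi+t)-f(\xi-t)}{t^2}\le\sup_{0<t\le\lambda}\frac{\nu((\xi-t,\xi+t))}{t}.
\end{equation*}
By the Hardy-Littlewood maximal inequality, $\{M>\kappa\}$ has Lebesgue measure at most $C/\kappa$. Its probability is therefore at most $C\phi/\kappa$. There are at most $CD^n$ components. So for $\kappa=C\phi D^n/\delta\ge1$, with probability at least $1-\delta$, we have $M\le\kappa$ for all of them. We assume this from now on.

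Let $\gamma,\gamma'$ be $\eta$-optimal polygons, where $0<\eta\le c'/\kappa$ for a small constant $c'\le\eta_0$. Let $g,g'$ be their sensitivities to one component. Use~\eqref{eq:super} with $\gamma$ at $\xi+t$ and with $\gamma'$ at $\xi-t$, and add the two inequalities. This gives
\begin{equation*}
(g'-g)\,t\le2\eta+(2L+\kappa)\,t^2 .
\end{equation*}
Choosing $t=\sqrt{\eta/\kappa}\le\lambda$ and exchanging the polygons, we obtain $|g-g'|\le C\sqrt{\kappa\eta}$ for every component.

Take a point of $\gamma$, and an inner point $z$ as in (A). By Lem.~\ref{lem:sens}(i), $\|g_z(\gamma)\|\ge2\beta$. For small $c'$ it follows that $\|g_z(\gamma')\|\ge\beta$, so both polygons belong to $\mathcal P$. By~\eqref{eq:determine}, their selected states differ by at most $C\sqrt{\kappa\eta}$. By Lem.~\ref{lem:near}(i), the given point is a bounded time away from the selected state of $\gamma$. Now~\eqref{eq:gronwall} and the bound on departure and arrival times show that it lies within $C\sqrt{\kappa\eta}$ of $\gamma'$. By symmetry,
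\begin{equation*}
d_H(\gamma,\gamma')^2\le C\kappa\eta .
\end{equation*}
Lem.~\ref{lem:near}(iii) extends this bound to all $\eta$-optimal trajectories. Letting $\eta\to0$ proves uniqueness. We also obtain~\eqref{eq:growth} whenever $T(\gamma)-T^\star\le c'/\kappa$, and in the other case~\eqref{eq:growth} is trivial.\qed
\end{proof}

\begin{remark}
Thm.~\ref{thm:growth} applies to any numerical method that produces a trajectory. If its flight time is accurate to $\eta$, then it lies within distance $r<1$ of the global optimum, except with probability $C\phi D^n\eta/r^2$. This bounds the risk of selecting the wrong route that was pointed out in~\cite{BJW}, for every destination.
\end{remark}

\subsection{Discretization}

We use a Hopf-Lax update whose legs keep their length while the mesh is refined. Let $h=2^{-\ell}$, $\ell\ge0$. The \emph{cells} of level $\ell$ are the closed dyadic $(n-1)$-dimensional cubes of side $h$ in the hyperplanes on which one coordinate is an integer. Each has $2^{n-1}$ children on the next level. The points $x_0$ and $x_d$ are additional cells on every level and are their own children. We identify a cell with its center when it is used as a node.

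An ordered pair $(A,B)$ of cells of level $0$ is \emph{admissible} if all $a\in A$ and $b\in B$ satisfy
\begin{equation}\label{eq:admissible}
\Lambda\le\|b-a\|\le4\Lambda,\qquad |(b-a)_i|\ge\frac{\|b-a\|}{2\sqrt n},
\end{equation}
where $i$ runs through the normal directions of $A$ and $B$. The cells $x_0$ and $x_d$ have no normal direction. Let $E_0$ be the set of admissible pairs in $\mathcal B$, so that $|E_0|\le CD^n$. An \emph{arc} of level $\ell$ is a pair of cells of that level that descends from a pair in $E_0$. Put
\begin{equation*}
\varepsilon_\ell=C_1Dh^2 ,
\end{equation*}
with a constant $C_1$ given by the next proof. On level $\ell=0,1,2,\dots$, the algorithm performs the following steps.
\begin{enumerate}
\item For each arc $(a,b)\in E_\ell$, compute by a local solve a weight $\tau_h(a,b)$ with $\tau(a,b)\le\tau_h(a,b)\le\tau(a,b)+h^2$.
\item Solve the forward and backward equations
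\begin{equation*}
u_h(b)=\min_{(a,b)\in E_\ell}\big(u_h(a)+\tau_h(a,b)\big),\qquad
v_h(a)=\min_{(a,b)\in E_\ell}\big(\tau_h(a,b)+v_h(b)\big),
\end{equation*}
with $u_h(x_0)=v_h(x_d)=0$, by Dijkstra's algorithm. Let $T_h=u_h(x_d)$, and let $\gamma_h$ be the polygon along a shortest path.
\item Keep the set $S_\ell$ of arcs in $E_\ell$ with $u_h(a)+\tau_h(a,b)+v_h(b)\le T_h+\varepsilon_\ell$.
\item Let $E_{\ell+1}$ consist of all children of the arcs in $S_\ell$.
\end{enumerate}
The \emph{trust region} $\Theta_h$ is the closed $C_2h$-neighborhood of the union of the legs in $S_\ell$. The algorithm needs to know neither $\phi$ nor the decomposition~\eqref{eq:wind}.

\begin{theorem}[Discretization Error]\label{thm:error}
For suitable constants $C_1,C_2$, the following holds for every $\omega\in\Omega$ and on every level. We have
\begin{equation}\label{eq:error}
T^\star\le T(\gamma_h)\le T_h\le T^\star+\varepsilon_\ell .
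\end{equation}
Every optimal trajectory lies in $\Theta_h$. Every arc in $S_\ell$ is a leg of a $2\varepsilon_\ell$-optimal polygon.
\end{theorem}
\begin{proof}
Let $\gamma^\star$ be optimal. Divide it into $k\le CD$ pieces of equal arc length between $2\Lambda$ and $3\Lambda$. At each interior division point, some component $i$ of the unit tangent has modulus at least $1/\sqrt n$. The curvature is at most $C\lambda$. We can therefore move the point along $\gamma^\star$, by an arc length of at most $2\sqrt n$, until its $i$-th coordinate is an integer.

This gives waypoints $a_0,\dots,a_k$. For each interior one, fix a nested sequence of cells with normal direction $i$ that contain it. Cells have diameter at most $\sqrt n$, $\Lambda=100n$, and $\lambda$ is small. Hence consecutive cells of level $0$ satisfy~\eqref{eq:admissible}.

The function $\sum_j\tau(b_j,b_{j+1})$, with $b_0=x_0$ and $b_k=x_d$, attains its minimum $T^\star$ at $b_j=a_j$. Its gradient vanishes there. By Lem.~\ref{lem:legs} and Taylor's formula, moving all waypoints to the centers of their cells of level $\ell$ increases it by at most $Ckh^2$. The weights add at most $kh^2$. We choose $C_1$ such that the total is at most $\varepsilon_\ell$.

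Suppose that this path of cells belongs to $E_\ell$, as it does for $\ell=0$. Every walk from $x_0$ to $x_d$ in $E_\ell$ defines a polygon whose flight time is at most its weight. This proves~\eqref{eq:error}. Our path has weight at most $T^\star+\varepsilon_\ell\le T_h+\varepsilon_\ell$, so all its arcs are kept. The path of the next level thus belongs to $E_{\ell+1}$, and the induction continues.

Legs depend Lipschitz continuously on their ends, so $\gamma^\star\subset\Theta_h$ for suitable $C_2$. Finally, every kept arc lies on a walk of weight at most $T_h+\varepsilon_\ell\le T^\star+2\varepsilon_\ell$.\qed
\end{proof}

\subsection{Localizing the Optimal Trajectory}

Level $\ell$ has about $D^nh^{-m}$ arcs, and we now bound how many of them are kept. Thm.~\ref{thm:growth} does not suffice for this. Its tail bound for the condition number $\kappa$ decays like $1/\kappa$, which gives no finite expectation. We count sensitivities instead.

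\begin{lemma}\label{lem:minty}
Let $0<\eta\le\eta_0$, and let $J$ be a set of $m$ components of $\omega$. Divide $\R^m$ into a grid of closed cubes of side $\sqrt\eta$. Let $Y_J$ be the number of cubes that contain the sensitivity vector $g_J(\gamma)$ of some $\eta$-optimal polygon. Then $\E\,Y_J\le C\phi^m$.
\end{lemma}
\begin{proof}
The $\eta$-optimal polygons have boundedly many waypoints in a compact set. Their flight times and sensitivities are continuous in the waypoints and in $\omega$. The event that a given cube is counted is therefore closed, and $Y_J$ is measurable.

Fix the components outside $J$, and write $\xi\in[-\lambda,\lambda]^m$ for the remaining ones. Let $\mathcal G$ be the set of pairs $(\xi,g)$ such that $g=g_J(\gamma)$ for a polygon $\gamma$ that is $\eta$-optimal at $\xi$. Given two such pairs, we use~\eqref{eq:super} in both directions and add. This gives
\begin{equation*}
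(g-g')^T(\xi-\xi')\le2\eta+2L\|\xi-\xi'\|^2 .
\end{equation*}
In terms of $q=4L\xi-g$ and $q'=4L\xi'-g'$, it reads
\begin{equation*}
(q-q')^T(\xi-\xi')\ge2L\|\xi-\xi'\|^2-2\eta .
\end{equation*}
Hence $\|q-q'\|\le\sqrt\eta$ implies $\|\xi-\xi'\|\le2\sqrt\eta$, and then $\|g-g'\|\le(8L+1)\sqrt\eta$.

By~\eqref{eq:decay}, $q$ ranges over a ball of radius $C$. Cover this ball by $C\eta^{-m/2}$ sets of diameter $\sqrt\eta$. Then $\mathcal G$ is covered by equally many products $P_i\times Q_i$ of balls of radius $C\sqrt\eta$. Each $Q_i$ meets at most $C$ cubes, so $Y_J(\xi)\le C\sum_i\mathbf 1_{P_i}(\xi)$. Each $P_i$ has probability at most $C\phi^m\eta^{m/2}$. Summing over $i$ and integrating over the fixed components proves the claim.\qed
\end{proof}

\begin{theorem}[Size of the Trust Region]\label{thm:size}
On every level,
\begin{equation*}
\E\,|S_\ell|\le C\phi^{2n-2}D^{2n-1}.
\end{equation*}
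\end{theorem}
\begin{proof}
Put $\eta=2\varepsilon_\ell$, so that $\sqrt\eta/h=\sqrt{2C_1D}$. We distinguish two cases.

(i) $\eta>\eta_0$. Then $h\ge c/\sqrt D$, and the level has at most $CD^nh^{-m}\le CD^{2n-1}$ arcs in total.

(ii) $\eta\le\eta_0$. By Thm.~\ref{thm:error}, it suffices to count the arcs that are legs of $\eta$-optimal polygons. For each such arc $(a,b)$, choose one such polygon $\gamma$, and choose an inner point $z$ by applying (A) to the point $a$. Give the arc a \emph{label} consisting of
\begin{itemize}
\item the point $z$ and the ancestor of the arc in $E_0$,
\item the class of $\gamma$ in Lem.~\ref{lem:sens}(iii), with its index set $J$,
\item a grid cube that contains $g^z_J(\gamma)$.
\end{itemize}
The ancestor lies within distance $C$ of $z$. For each $z$ there are thus at most $C$ ancestors and $C$ classes. The number of labels in use is at most $C\sum_z\sum_JY_J$, where $J$ runs through all sets of $m$ components of $\omega_{z^0},\dots,\omega_{z^n}$. By Lem.~\ref{lem:minty}, the expectation of this sum is at most $C\phi^mD^n$.

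It remains to show that at most $CD^{n-1}$ arcs share a label. By Lem.~\ref{lem:sens}(iii), the states $X_z(\gamma)$ of their polygons are within $C\sqrt\eta$ of each other. Let $y$ be the extremal that has one of these states at time $0$, and shift each polygon so that its selected state occurs at time $0$. All the arcs are then flown during a time interval $[-t_2,t_2]$, where $t_2$ is a constant independent of $\lambda$. By~\eqref{eq:gronwall}, their legs are within $C\sqrt\eta$ of $y$ in position and velocity.

Let $H$ be the hyperplane of one of the two cells of the ancestor. The chords of the legs are transversal to $H$ by~\eqref{eq:admissible}, and all curvatures are at most $C\lambda$. For small $\lambda$ and $\eta_0$, the velocity of $y$ normal to $H$ therefore has modulus at least $c$ throughout $[-t_2-1,t_2+1]$. So $y$ crosses $H$ exactly once in this interval, and the corresponding end of each of our arcs lies within $C\sqrt\eta$ of the crossing point.

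This leaves at most $C(1+\sqrt\eta/h)^{n-1}$ cells for that end. If the end is $x_0$ or $x_d$, there is only one. The label is thus shared by at most $C(1+\sqrt\eta/h)^{2n-2}\le CD^{n-1}$ arcs.\qed
\end{proof}

\section{Complexity Results}\label{sec:results}

We can now prove the main result. Afterwards we show that the perturbation cannot be dropped.

\begin{theorem}[Smoothed Complexity]\label{thm:main}
Let $w$ be a smoothed wind field as in Def.~\ref{def:model}, with arbitrary $w_0$, $x_0$, and $x_d$. Let $0<\varepsilon<1$, and stop the algorithm on the first level with $\varepsilon_\ell\le\varepsilon$.
\begin{enumerate}
\item[(i)] For every realization of the noise, $\gamma_h$ is $\varepsilon$-optimal, and $\Theta_h$ contains every globally optimal trajectory.
\item[(ii)] The expected number of local solves is at most
\begin{equation}\label{eq:cost}
C\phi^{2n-2}D^{2n-1}\log(D/\varepsilon).
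\end{equation}
The remaining work is $O(\log(D/\varepsilon))$ arithmetic operations per local solve, on numbers with $O(\log(D/\varepsilon))$ bits.
\item[(iii)] Let $0<r,\delta<1$ and $\varepsilon=c\,\delta r^2/(\phi D^n)$. With probability at least $1-\delta$, the optimal trajectory is unique, its Hausdorff distance from $\gamma_h$ is at most $r$, and all of $\Theta_h$ lies within distance $r$ of $\gamma_h$. The logarithm in~\eqref{eq:cost} is then $O(\log(\phi D/(\delta r)))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Thm.~\ref{thm:error}. There are $O(\log(D/\varepsilon))$ levels, and $|E_{\ell+1}|\le2^m|S_\ell|$. Thm.~\ref{thm:size} therefore gives~\eqref{eq:cost}. Dijkstra's algorithm takes $O(|E_\ell|\log|E_\ell|)$ operations, and $\log|E_\ell|=O(\log(D/\varepsilon))$ for every realization. This proves (ii).

For (iii), note that $\gamma_h$ and all kept legs lie on $2\varepsilon$-optimal polygons. On the event of Thm.~\ref{thm:growth}, and for small $c$, these polygons have Hausdorff distance at most $r/4$ from $\gamma^\star$. Moreover $C_2h\le C\sqrt\varepsilon\le r/4$.\qed
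\end{proof}

The inclusion in (iii) can be checked from the output. When it holds, (i) certifies that no route outside the tube around $\gamma_h$ is optimal, and this conclusion does not depend on the noise model.

\begin{corollary}[Bit Complexity]
Suppose in addition that $w_0$ extends holomorphically to the strip $\|\operatorname{Im}x\|<1$ with a fixed bound. Suppose also that its values on $\mathcal B$ can be computed to $b$ bits in time polynomial in $b$ and $D$, and that the bits of $\omega$ can be read on demand. Then the expected bit complexity of the algorithm is polynomial in $D$, $\phi$, and $\log(1/\varepsilon)$.
\end{corollary}
\begin{proof}
The wind~\eqref{eq:wind} has the same properties as $w_0$. Evaluating the map $F_a$ from Lem.~\ref{lem:legs} means solving an analytic initial value problem over a bounded time, which takes time polynomial in $b$ and $D$ by the power series method~\cite{MuellerMoiske,KST}. We invert $F_a$ by the fixed point iteration preconditioned with the inverse of~\eqref{eq:model}. Its contraction factor is $C\lambda\le1/2$, so $O(b)$ steps suffice. Each local solve needs $b=O(\log(D/\varepsilon))$ bits, and Thm.~\ref{thm:main}(ii) applies.\qed
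\end{proof}

The last theorem shows that excluding a small set of origins and destinations cannot replace the noise.

\begin{theorem}[Unperturbed Winds]\label{thm:lower}
For every $n\ge2$ and all large $D$, there are two unit balls with centers at distance $D$ and a tolerance $\varepsilon\ge\exp(-CD)$ with the following property. Let $x_0$ be any point of the first ball and $x_d$ any point of the second. Consider a deterministic algorithm that accesses the wind by point evaluations and local solves, and that determines $T^\star$ up to $\varepsilon$ for all smooth fields $w_0$ as in Def.~\ref{def:model}, with $\omega=0$. Then it makes at least $\exp(cD)$ queries on one of these fields.
\end{theorem}
\begin{proof}
Write $x=(s,x')\in\R\times\R^{n-1}$. Let $\chi$ be smooth with compact support and $\chi(x')=x'$ for $\|x'\|\le3$. For a small constant $\alpha$, take the crosswind
\begin{equation*}
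w_0(s,x')=\big(0,\,-\alpha\sin(4\pi s/D)\,\chi(x')\big).
\end{equation*}
Let $\Delta$ be the difference of the $s$-coordinates of $x_d$ and $x_0$. Since $s_t\le1$, we have $T^\star\ge\Delta$. With the heading $(1,0)$ we have $s_t=1$, and the aircraft follows one of the curves
\begin{equation*}
x'(s)=\xi\exp\Big(-\frac{\alpha D}{4\pi}\big(1-\cos(4\pi s/D)\big)\Big),\qquad\|\xi\|\le3 .
\end{equation*}
These curves cover the unit balls around $(0,0)$, $(D/2,0)$, and $(D,0)$. We take the first and the last of these as the balls of the theorem.

At $s=D/4$ and $s=3D/4$, all the curves are within $3q$ of the axis, where $q=\exp(-\alpha D/(2\pi))$. Changing from one to another there takes time at most $Cq$. Hence every point $x^*$ of the middle ball lies on a trajectory of duration at most $\Delta+Cq$.

Put $r=q^{1/4}$. Let $\psi\ge0$ be smooth, supported in the unit ball, and equal to $1$ on the ball of radius $1/2$. Add to $w_0$ the tailwind
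\begin{equation*}
\big(\alpha r^2\psi((x-x^*)/r),\,0\big).
\end{equation*}
For small $\alpha$ the bounds of Def.~\ref{def:model} still hold. By~\eqref{eq:N}, the curve through $x^*$ now takes at least $c''r^3$ less time, for a constant $c''$. For large $D$ this gives $T^\star\le\Delta-c''r^3/2$. With $\varepsilon=c''r^3/8$, the algorithm must distinguish the two winds.

Run the algorithm on $w_0$. There are $cr^{-n}$ disjoint balls of radius $r$ with centers $x^*$ in the middle ball, and a leg meets at most $C/r$ of them. A leg that misses such a ball remains an extremal when the tailwind is added there. By Lem.~\ref{lem:legs} it remains the leg, with the same duration. So if the algorithm makes fewer than $cr^{1-n}$ queries, for a small $c$, then one of the modified winds gives the same answers to all of them. This is a contradiction, and $cr^{1-n}\ge\exp(cD)$ for large $D$ and small $c$.\qed
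\end{proof}

\begin{remark}
Uniform noise on $[-\sigma,\sigma]$ changes the flight times in this example by at most $C\sigma D$. For $\sigma\ge q$, trajectories at distance about $1$ from each other are then all $C\sigma D$-optimal. The factor $1/\phi$ in~\eqref{eq:growth} is therefore sharp. We do not claim that the exponents in~\eqref{eq:cost} are sharp, and the constants have not been optimized. Time-dependent winds and restricted airspaces are not covered by our analysis.
\end{remark}

\appendix
\section{Appendix}

We prove Lem.~\ref{lem:sens}. The sensitivities of straight flights can be inverted explicitly, and those of nearly optimal polygons are a small perturbation of them.

\begin{proof}
\emph{Step 1: Straight flights.} Put $\overline w=w_0(z)$. For a state $s=(y,e)$, let $v=\overline w+e$, and let $\Pi$ be the orthogonal projection onto $v^\perp$. For the line $y+\R v$ in the constant wind $\overline w$, the integral in~\eqref{eq:sens} at the point $z^j$ gives
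\begin{equation*}
G_j(s)=-\frac{\sqrt\pi\,e}{\|v\|(1+\overline w^Te)}\,\exp\big(-\|\Pi(y-z^j)\|^2\big),\qquad j=0,\dots,n .
\end{equation*}
The oriented lines form the $m$-dimensional manifold $\mathcal L=\{(y,e)\mid(y-z)^Tv=0\}$.

On $\mathcal L$, the map $G=(G_0,\dots,G_n)$ has a smooth left inverse. Indeed, $e=-G_0/\|G_0\|$ determines $v$ and $\Pi$. The norms $\|G_j\|$ then determine the numbers $\rho_j=\|\Pi(y-z^j)\|^2$. Finally, $y$ is recovered from
\begin{equation*}
\rho_j-\rho_0=\|\Pi(z^j-z)\|^2-2(y-z)_j,\qquad j=1,\dots,n .
\end{equation*}

Put $\beta=\frac18\exp(-(\sqrt n+1)^2)$. Then $\|G_0(s)\|\ge3\beta$ if $\|y-z\|\le\sqrt n+1$. By~\eqref{eq:decay}, we can choose $R_0\ge\sqrt n$ such that $\dist(z,\gamma)>R_0$ implies $\|g_z(\gamma)\|<\beta$. This is the second claim of (i).

Let $\mathcal L_0$ be the compact part of $\mathcal L$ on which $\|y-z\|\le R_0+1$. The left inverse yields a constant $\theta>0$ with
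\begin{equation}\label{eq:embed}
\|G(s)-G(s')\|\ge\theta\|s-s'\|,\qquad s,s'\in\mathcal L_0 .
\end{equation}
By the Cauchy-Binet formula, at each point of $\mathcal L_0$ some $m$ components of $G$ have a Jacobian determinant of modulus at least $c$. The second derivatives of $G$ are bounded. After decreasing $\theta$, we can therefore split $\mathcal L_0$ into at most $C$ patches, on each of which~\eqref{eq:embed} holds for a subvector $G_J$ of $m$ components. All constants are uniform in $\|\overline w\|\le\overline c_0$.

\emph{Step 2: Selecting the state.} Let $R\ge1$ be a constant to be chosen below, and put $R_1=R_0+2R+2$. Constants that depend on $R$ are written $C_R$.

Let $\gamma\in\mathcal P$, and let it be closest to $z$ at time $0$. The one-sided derivatives of $\|\gamma-z\|^2$ at $0$ are then nonpositive from the left and nonnegative from the right. Together with Lem.~\ref{lem:near}(ii) and~\eqref{eq:bounds}, this gives, for $|t|\le1/4$,
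\begin{equation*}
(\gamma(t)-z)^T(\overline w+e(t))=t\,\|\overline w+e(0)\|^2+O(\lambda+\sqrt\eta).
\end{equation*}
The left-hand side thus changes sign, and its jumps are at most $C\sqrt\eta$. At some time in this interval its modulus is at most $C\sqrt\eta$. We let $X_z(\gamma)$ be the state at that time, and call that time $0$ from now on. The polygon is then defined at least on $[-R,R]$.

Shifting the position along $\overline w+e$ gives a point $s\in\mathcal L_0$ with $\|s-X_z(\gamma)\|\le C\sqrt\eta$. Its position is within $\dist(z,\gamma)+1$ of $z$. The class of $\gamma$ is the patch that contains $s$.

\emph{Step 3: Comparison.} Let $\gamma,\gamma'\in\mathcal P$, with points $s,s'$, and put $\delta=\|s-s'\|\le C$. We claim that for large $R$, and then small $\lambda$ and $\eta_0$,
\begin{align}
\|g^z(\gamma)-G(s)\|&\le\beta,\label{eq:c0}\\
\big\|\big(g^z(\gamma)-g^z(\gamma')\big)-\big(G(s)-G(s')\big)\big\|&\le\tfrac12\theta\delta+C_R\sqrt\eta .\label{eq:c1}
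\end{align}
Let $X(t)$ be the state of $\gamma$, and let $\overline X(t)=(y+tv,e)$ be that of the straight flight given by $s$. Define $X'$ and $\overline X{}'$ likewise. Then $g_{z^j}(\gamma)=\int\Psi(X)\,dt$ and $G_j(s)=\int\overline\Psi(\overline X)\,dt$, where
\begin{equation*}
\Psi(y,e)=-\frac{e}{1+w(y)^Te}\exp(-\|y-z^j\|^2),
\end{equation*}
and $\overline\Psi$ is the same expression with $\overline w$ in place of $w(y)$.

First consider $|t|>R$. By Lem.~\ref{lem:near}(i), both polygons are at distance at least $\mu|t|-C$ from $z^j$. Hence $\Psi$ and its derivative are bounded by $C\exp(-ct^2)$ within distance $1$ of $X(t)$ and of $X'(t)$. It follows that
\begin{equation*}
\|\Psi(X)-\Psi(X')\|\le C\exp(-ct^2)\|X-X'\|\le C\exp(C|t|-ct^2)(\delta+\sqrt\eta),
\end{equation*}
where the second inequality is~\eqref{eq:gronwall}. The times at which only one polygon is defined lie in $|t|\ge R$ and have total length at most $C(\delta+\sqrt\eta)$. The straight flights satisfy the same pointwise bounds.

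So the times $|t|>R$ contribute at most $\vartheta(R)$ to the left-hand side of~\eqref{eq:c0}, and at most $\vartheta(R)(\delta+\sqrt\eta)$ to that of~\eqref{eq:c1}. Here $\vartheta(R)\to0$ as $R\to\infty$, uniformly in $\lambda$. We fix $R$ with $\vartheta(R)\le\min\{\beta/2,\theta/4\}$.

Now consider $|t|\le R$. The right-hand side of~\eqref{eq:zermelo} is the affine field $(\overline w+e,0)$ plus a field whose $C^1$ norm is at most $C_R\lambda$ on the region concerned. The initial errors and the jumps are at most $C\sqrt\eta$. Gr\"onwall's lemma and~\eqref{eq:gronwall} give
\begin{align*}
\|X-\overline X\|+\|X'-\overline X{}'\|&\le C_R(\lambda+\sqrt\eta),\\
\|(X-X')-(\overline X-\overline X{}')\|&\le C_R(\lambda\delta+\sqrt\eta).
\end{align*}
On the same region, $\|\Psi-\overline\Psi\|_{C^1}\le C_R\lambda$, and $\overline\Psi$ has bounded first and second derivatives. The mean value theorem therefore yields
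\begin{align*}
\|\Psi(X)-\overline\Psi(\overline X)\|&\le C_R(\lambda+\sqrt\eta),\\
\big\|\big(\Psi(X)-\Psi(X')\big)-\big(\overline\Psi(\overline X)-\overline\Psi(\overline X{}')\big)\big\|&\le C_R(\lambda\delta+\sqrt\eta).
\end{align*}
Integrating over $[-R,R]$, and choosing $\lambda$ and $\eta_0$ small, proves~\eqref{eq:c0} and~\eqref{eq:c1}.

\emph{Step 4: Conclusion.} If $\dist(z,\gamma)\le\sqrt n$, then $\|G_0(s)\|\ge3\beta$, and~\eqref{eq:c0} gives the first claim of (i). From~\eqref{eq:embed} and~\eqref{eq:c1} we obtain
\begin{equation*}
\tfrac12\theta\delta\le\|g^z(\gamma)-g^z(\gamma')\|+C_R\sqrt\eta ,
\end{equation*}
which implies (ii). If $s$ and $s'$ lie in the same patch, the same argument applies to the components in $J$. This proves (iii).\qed
\end{proof}

\end{document}
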